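# The Least Clusterable Dataset: A Sharp Bound on the Best Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Area Under the Curve for Clustering (AUCC) of a random partition has expected value $1/2$. Every dataset therefore has a partition into $k$ clusters that scores at least $1/2$. We determine how far this guarantee can be improved. For $n$ objects with distinct dissimilarities and $2\le k=o(n)$, some partition into $k$ clusters always scores at least
$$\frac12+(1-o(1))\frac{k}{\sqrt{12}\,n}.$$
We construct a single Euclidean dataset showing that the constant is optimal for all such $k$, including $k=2$. The order $k/n$ is correct throughout $2\le k\le n-1$. We also show that the extremal example is essentially unique: its centered ranks must be close to products $u_iu_j$, where the $u_i$ are distributed as $\pm e^{-Z^2/2}$ with $Z$ standard normal. The lower bound extends to tied dissimilarities.

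## 1 Introduction

Clustering validation by ranks of dissimilarities goes back at least to the Gamma index of Baker and Hubert (1975). Jaskowiak, Costa and Campello (2020) studied the idea through ROC analysis. Their criterion, AUCC, is the probability that a random within-cluster pair is less dissimilar than a random between-cluster pair. They showed that it is a linear transformation of Gamma, and that its expected value for a random partition is $1/2$ whatever the number and sizes of the clusters.

An analyst, however, keeps the best partition found. About the best partition into $k$ clusters, the expected value says only that it scores at least $1/2$. Nothing more is true when all dissimilarities are equal. When they are distinct, the ranks $1,2,\dots,\binom n2$ must all be placed somewhere, and some partition will profit from the placement.

In this paper we determine how much profit is unavoidable. Let $A(n,k)$ be the minimum, over all datasets of $n$ objects with distinct dissimilarities, of the largest AUCC of a partition into $k$ clusters. We prove that
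$$A(n,k)=\frac12+(1+o(1))\frac{k}{\sqrt{12}\,n}\qquad\text{whenever } k\ge2 \text{ and } k/n\to0 .$$

The lower bound comes from three ways of beating chance, one of which always succeeds. The matching example rests on the fact behind the Box–Muller transform: a uniform random variable is a product of two independent, identically distributed factors. A matrix of centered ranks can therefore be close to a positive semidefinite matrix of rank one. The main difficulty is to turn this into an exact ranking, since errors of order $n$ in ranks of order $n^2$ can already change the constant.

Section 2 discusses earlier work. Section 3 proves the lower bound, constructs the example, proves its uniqueness and treats ties. Section 4 concludes.

## 2 Baselines for Clusterings and Cuts

Validity criteria are usually calibrated against random clusterings. Hennig (2017) notes that completely random clusterings are a weak reference for the output of an algorithm, and proposes more realistic ones. Extreme values have been studied for external criteria, for instance by Chacón and Rastrojo (2023) for the adjusted Rand index. We know of no earlier study of $A(n,k)$. Our results also apply to the ANOSIM statistic of Clarke (1993), which equals Gamma.

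The closest mathematical work concerns cuts in graphs. Bollobás and Scott (2006) proved a lower bound of order $n$ on one-sided discrepancy, an order attained by balanced complete multipartite graphs. For discrepancy and for the related MaxCut surplus, polynomially larger bounds hold for dense graphs far from the extremal block structures (Räty, Sudakov and Tomon, 2023; Jin, Milojević, Tomon and Zhang, 2025; Janzer, Tomon and Yip, 2026). These results concern matrices with two values. They might suggest that a matrix of distinct ranks also forces a polynomial gain, and our example shows that it does not.

For $k=2$, a lower bound of order $1/n$ on $A(n,k)-1/2$ follows from the moment method of Alon, Gutin and Krivelevich (2004). Our elementary bound of order $k/n$ likewise uses a standard MaxCut device, the contraction of a matching. The contributions here are the sharp constant, the matching construction and its uniqueness. We bound cuts by positive semidefinite matrices as in Mohar and Poljak (1990). Other borrowed tools are credited where they are used.

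## 3 The Best Area Under the Curve in the Worst Case

Consider $n\ge3$ objects, with a dissimilarity $\Delta_e$ for each of the $N=\binom n2$ pairs $e$. The dataset is *tie-free* if these values are distinct. A *$k$-partition* has exactly $k$ nonempty clusters, where $2\le k\le n-1$.

Let $P$ and $Q=N-P$ be the numbers of within-cluster and between-cluster pairs. Among the $PQ$ comparisons of a within-cluster pair with a between-cluster pair, let $s_+$ count those in which the former is less dissimilar, and $s_-$ those in which it is more dissimilar. As in Jaskowiak et al. (2020), with or without ties,
$$\gamma=\frac{s_+-s_-}{PQ},\qquad \mathrm{AUCC}=\frac{1+\gamma}2 .$$
Write $\gamma_k^*$ for the largest $\gamma$ of a $k$-partition. Their expected value theorem gives $\gamma_k^*\ge0$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $2\le k\le n-1$,*
$$\frac{k}{20n}\le A(n,k)-\frac12\le \frac{Ck}{n}.$$
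*If $k\ge2$ and $k/n\to0$, then $A(n,k)-\frac12=(1+o(1))\,\dfrac{k}{\sqrt{12}\,n}$.*

We first express $\gamma$ as a cut. Define the *centered ranks*, also called weights, and their variance by
$$w_e=\frac1N\sum_f\operatorname{sign}(\Delta_e-\Delta_f),\qquad \sigma^2=\frac1N\sum_e w_e^2 .$$
Then $|w_e|<1$ and $\sum_e w_e=0$. In a tie-free dataset the pair of rank $r$ has weight $(2r-N-1)/N$, and $\sigma^2=(1-N^{-2})/3$.

For a function $g$ on pairs, let $\operatorname{cut}_g(\mathcal C)$ be its sum over the pairs separated by the partition $\mathcal C$. For a set $S$, let $\operatorname{cut}_g(S)$ be its sum over the pairs with exactly one object in $S$. In $\operatorname{cut}_w(\mathcal C)$, comparisons between two separated pairs cancel. Hence $\operatorname{cut}_w(\mathcal C)=(s_+-s_-)/N$, and
$$\gamma=\frac{N\operatorname{cut}_w(\mathcal C)}{PQ}. \tag{1}$$

Put $b(S)=|S|(n-|S|)/n$. Summed over the clusters $S$ of $\mathcal C$, the quantities $\operatorname{cut}_w(S)$ and $b(S)$ give $2\operatorname{cut}_w(\mathcal C)$ and $2Q/n$. Therefore
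$$\operatorname{cut}_w(S)\le\lambda\, b(S)\ \text{ for all } S\quad\Longrightarrow\quad \gamma\le\lambda\,\frac{n-1}{2P}\ \text{ for all partitions.} \tag{2}$$
Finally, if $K$ is a symmetric matrix whose rows, diagonal included, sum to zero, then
$$\operatorname{cut}_K(S)=-x^{\mathsf T}Kx,\qquad\text{where } x=\mathbf 1_S-\tfrac{|S|}n\mathbf 1 \text{ and } \|x\|^2=b(S). \tag{3}$$

**A Toy Example:** Let $n$ be a power of two and number the objects $0,\dots,n-1$. Take the bitwise exclusive-or $i\oplus j$ as the *similarity* of $i$ and $j$, and break ties arbitrarily. Each similarity value occurs $n/2$ times, so
$$w_{ij}\le\frac{n+1-2(i\oplus j)}{n-1}=\frac{2}{n-1}+\frac1{n-1}\sum_l2^l\chi_l(i)\chi_l(j),$$
where $\chi_l(i)=\pm1$ encodes bit $l$ of $i$. The last term is positive semidefinite with zero row sums, so (2) and (3) give $\gamma\le n/P$. For $n=1024$, no bipartition reaches an AUCC of $0.502$. This bound has the right order, but its constant is $\sqrt{12}$ times the optimal one.

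### 3.1 A Guarantee for Every Dataset

**Theorem 2.**

(a) *Every tie-free dataset has $\gamma_k^*\ge k/(10n)$ for all $2\le k\le n-1$.*

(b) *For every $\varepsilon>0$ there is $\delta>0$ such that every dataset, with or without ties, has $\gamma_k^*\ge(\sigma-\varepsilon)k/n$ for all $2\le k\le\delta n$.*

Both parts use random partitions. By (1), $N\operatorname{cut}_w\le\gamma_k^*P(N-P)$ for every $k$-partition. The right side is concave in $P$, so every random $k$-partition satisfies
$$\gamma_k^*\ge\frac{N\,\mathbb E\operatorname{cut}_w}{\mathbb EP\cdot\mathbb EQ}. \tag{4}$$

**Lemma 1.** *Suppose there are $j\ge1$ disjoint sets of $s\ge2$ objects, and that the $J=j\binom s2$ pairs inside them have mean weight at most $-\beta<0$. Let $n'=n-j(s-1)$. If $n'\ge k$, then $\gamma_k^*\ge\beta J/(J+N/k)$. If $n'=k$, then $\gamma_k^*\ge\beta$.*

*Proof.* Treat each of the sets, and each remaining object, as one unit. Distribute the $n'$ units uniformly at random into $k$ clusters whose numbers of units differ by at most one. Any two units share a cluster with the same probability $\pi\le(\lceil n'/k\rceil-1)/(n'-1)\le1/k$, and $\pi=0$ if $n'=k$.

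Since the weights sum to zero, $\mathbb E\operatorname{cut}_w\ge(1-\pi)\beta J$. Also $\mathbb EQ\le(1-\pi)N$ and $\mathbb EP\le J+\pi N$. Now apply (4). ∎

*Proof of Theorem 2(a).* Let $j=\min(\lceil n/8\rceil,n-k)$. Choose $j$ pairs greedily, each time taking the pair of lowest rank disjoint from those already chosen. The $i$-th pair has rank at most $1+2(i-1)(n-1)$, hence weight at most $-1+1/N+8(i-1)/n$. The mean weight is therefore at most
$$-1+\frac1N+\frac{4(j-1)}n\le-\frac12 .$$
For $j=1$ this uses $N\ge3$. For $j\ge2$ it uses $n\ge9$ and $j-1\le(n-1)/8$.

If $j=n-k$, Lemma 1 gives $\gamma_k^*\ge1/2$. Otherwise $j\ge n/8$, and it gives $\gamma_k^*\ge\frac12(1+4n/k)^{-1}\ge k/(10n)$. ∎

For part (b) we use the many-color regularity lemma and the standard embedding consequence of the counting lemma (Komlós and Simonovits, 1996; Zhao, 2023, Chapter 2). A bipartite graph between $V$ and $V'$ is *$\eta$-regular* if its density changes by at most $\eta$ on restriction to any subsets of sizes at least $\eta|V|$ and $\eta|V'|$.

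- **Regularity.** Given $\eta>0$, an integer $t_0$ and a number of colors, there is $T$ with the following property. For every coloring of the pairs of $n\ge T$ objects, there are disjoint sets $V_1,\dots,V_t$ of equal size, with $t_0\le t\le T$, that cover all but at most $\eta n$ objects. Moreover, all but at most $\eta\binom t2$ of the pairs $(V_a,V_b)$, $a<b$, are $\eta$-regular in every color.
- **Embedding.** Given $s$ and $\alpha>0$, the following holds for all sufficiently small $\eta$. Let $V_1,\dots,V_s$ be disjoint nonempty sets. For some of the index pairs $a<b$, let an $\eta$-regular graph of density at least $\alpha$ be given between $V_a$ and $V_b$. If $U_a\subseteq V_a$ and $|U_a|\ge|V_a|/2$ for all $a$, then there are $x_a\in U_a$ such that $x_ax_b$ is an edge of the given graph for each of those index pairs.

**Lemma 2.** *Let $q\ge10$ be an integer and $\beta=1/q$. There is $\delta>0$ such that, whenever $2\le k\le\delta n$ and $\gamma_k^*\le k/n$, there are $t\ge q$ disjoint sets $V_1,\dots,V_t$ of equal size with the following properties. Call a pair a cross pair if it joins two different sets. Let $d_{ab}$ be the mean weight of the pairs joining $V_a$ to $V_b$, let $d_{aa}$ be the mean weight of the pairs inside $V_a$, and let $d^*=\frac1t\sum_a d_{aa}$.*

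(i) *All but at most $\beta N$ pairs are cross pairs. The mean of $(w_{ij}-d_{ab})^2$ over cross pairs, where $i\in V_a$ and $j\in V_b$, is at most $26\beta$.*

(ii) *The matrix $(d_{ab})+\beta I$ is positive semidefinite.*

(iii) *$\gamma_k^*\ge(1-\beta)\,d^*k/n$.*

*Proof.* Give the pair $e$ the color $\lfloor qw_e\rfloor/q$, so that there are at most $2q$ colors. Put $s=12q+1$, $\alpha=\beta^2$ and $t_0=6s$. Choose $\eta\le\beta/4$ small enough for embedding, and apply regularity. The common size of the sets is $m\ge n/(2T)$. We take $\delta$ small in terms of $\beta$ and $T$, which also makes $n\ge2/\delta$ large.

At most $(2\eta+1/t)N\le\beta N$ pairs are not cross pairs. Since the weights sum to zero, the mean weight of the cross pairs is at most $2\beta$.

**(i) Keeping light sets together.** For $a<b$, let $\ell_{ab}$ be the least color of density at least $\beta^2$ between $V_a$ and $V_b$. It exists because $2q\beta^2<1$. We claim that the mean of the $\ell_{ab}$ is at least $-3\beta$.

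Suppose otherwise. Put $\ell'_{ab}=\ell_{ab}+\beta$ if $(V_a,V_b)$ is regular in every color, and $\ell'_{ab}=1$ if not. The mean of the $\ell'_{ab}$ is at most $-3\beta+\beta+2\eta\le-\beta$. By averaging over a random choice, there are $\lfloor t/s\rfloor$ disjoint groups of $s$ indices such that $\ell'_{ab}$ has mean at most $-\beta$ over the index pairs inside groups.

In each group, apply embedding $\lceil m/2\rceil$ times to the unused objects, prescribing color $\ell_{ab}$ on the regular pairs. Each embedded pair has weight at most $\ell'_{ab}$. We obtain $j$ disjoint sets of size $s$ whose inner pairs have mean weight at most $-\beta$, and
$$\frac n3\le\frac{(t-s)m}2\le js\le\frac{t(m+1)}2\le\frac{2n}3 .$$
Thus $n'\ge n/3\ge k$ and $J=js(s-1)/2\ge2n/\beta$. For $\delta\le\beta/4$, Lemma 1 gives
$$\gamma_k^*\ge\frac{\beta}{1+\beta n/(4k)}\ge\frac{2k}n .$$
This contradicts the hypothesis and proves the claim.

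Consequently $w-\ell$ has mean at most $5\beta$ over cross pairs. It is negative on a fraction at most $2q\beta^2=2\beta$ of them, and always $|w-\ell|\le2$. So $|w-\ell|$ has mean at most $13\beta$, and $(w-\ell)^2$ has mean at most $26\beta$. Replacing $\ell_{ab}$ by the mean $d_{ab}$ can only decrease the last quantity.

**(ii) Using large cuts.** Any bipartition can be refined to a $k$-partition by splitting off $k-2$ single objects, which changes its cut by at most $kn$. By (1), a $k$-partition has cut at most $(k/n)N/4\le kn$. Hence $\operatorname{cut}_w(S)\le2kn$ for every $S$.

Let $W=(w_{ij})$, with zero diagonal. If $x=2\cdot\mathbf 1_S-\mathbf 1$, then $x^{\mathsf T}Wx=-4\operatorname{cut}_w(S)\ge-8kn$. By multilinearity, $x^{\mathsf T}Wx\ge-8kn$ on all of $[-1,1]^n$. Given a unit vector $z\in\mathbb R^t$, take $x=z_a$ on $V_a$ and $x=0$ elsewhere. Then
$$m^2\sum_{a,b}d_{ab}z_az_b-m\sum_a d_{aa}z_a^2\ge-8kn .$$
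It follows that $\sum_{a,b}d_{ab}z_az_b\ge-32T^2\delta-2T/n\ge-\beta$.

**(iii) Spreading each set evenly.** In each $V_a$, choose at random $\lfloor m/k\rfloor\ge1$ disjoint *rows* of $k$ objects. Label each row by an independent uniform bijection to $\{1,\dots,k\}$, and give all other objects independent uniform labels. The result is a $k$-partition. The rows contain $n''\ge(1-\eta-T\delta)n\ge(1-\beta)n$ objects.

Two objects in one row are always separated, and any other two are separated with probability $1-1/k$. Since the weights sum to zero,
$$\mathbb E\operatorname{cut}_w=\frac1k\cdot\frac{n''(k-1)}2\,d^* .$$
Also $\mathbb EP\le N/k\le N/2$, so $\mathbb EP\cdot\mathbb EQ\le N^2(k-1)/k^2$. If $d^*\ge0$, then (4) gives $\gamma_k^*\ge kn''d^*/(2N)\ge(1-\beta)d^*k/n$. If $d^*<0$, the assertion is trivial. ∎

*Proof of Theorem 2(b).* Since $\sigma\le1$, we may assume $\gamma_k^*\le k/n$ and apply Lemma 2. By (i),
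$$\operatorname*{mean}_{a<b}\,d_{ab}^2\ge\sigma^2-27\beta. \tag{5}$$
By (ii), $d_{aa}+\beta\ge0$ and $d_{ab}^2\le(d_{aa}+\beta)(d_{bb}+\beta)$. The mean of these products over $a<b$ is at most $(d^*+\beta)^2$. Hence $d^*\ge\sigma-\sqrt{27\beta}-\beta$. For $\beta$ small in terms of $\varepsilon$, (iii) completes the proof. ∎

### 3.2 Numbers with Evenly Spaced Products

Equality in the last proof requires a matrix of rank one. We therefore look for numbers whose products are spaced almost as evenly as ranks.

Let $V=e^{-Z^2/2}$ with $Z$ standard normal, so that $\mathbb EV^p=(1+p)^{-1/2}$. The product of two independent copies of $V$ has moments $1/(1+p)$, and so is uniform on $[0,1]$ (Box and Muller, 1958). The quantile function $\varphi$ of $V$ is an increasing homeomorphism of $[0,1]$.

**Lemma 3.** *For each $M\ge2$ there are $0<v_1\le\dots\le v_M\le1$ whose products $v_av_b$, $a<b$, are distinct and satisfy the following. If $\rho_{ab}=\rho_{ba}$ is the rank of $v_av_b$ in increasing order, then as $M\to\infty$,*
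$$\max_a|v_a-\varphi(a/M)|\to0\qquad\text{and}\qquad\sum_{a<b}\left(\frac{2\rho_{ab}}{M(M-1)}-v_av_b\right)^2\to0 .$$
*In particular, $\frac1M\sum_av_a^2\to\mathbb EV^2=1/\sqrt3$.*

The second limit concerns a sum, not an average. At this precision it matters that the $M$ squares $v_a^2$ are missing from the list of products. We compensate by perturbing the distribution of $V$.

*Proof.* **The perturbation.** Let $Y$ be the sum of the points of a Poisson process on $(0,\infty)$ with the integrable intensity $(e^{-y/2}-e^{-y})/(2y)$, independent of $V$. Frullani's integral gives
$$\mathbb Ee^{-pY}=\exp\left(-\int_0^\infty(1-e^{-py})\frac{e^{-y/2}-e^{-y}}{2y}\,dy\right)=\sqrt{\frac{1+p}{1+2p}} .$$
So $Ve^{-Y}$ has the same moments, and hence the same distribution, as $V^2$. This is the classical self-decomposability of the gamma distribution (see Gaver and Lewis, 1980).

Let $X$ be distributed as $V$ with probability $1-1/(2M)$, and as $e^{-Y}$ otherwise. Let $X'$ be an independent copy, and put $H(\tau)=\Pr(V^2\le\tau)$. Uniformly for $\tau\in[0,1]$,
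$$\begin{aligned}M^2\Pr(XX'\le\tau)&=(M-\tfrac12)^2\tau+(M-\tfrac12)H(\tau)+O(1)\\&=M(M-1)\tau+MH(\tau)+O(1).\end{aligned} \tag{6}$$

**Stratified sampling.** Let $\psi$ be the quantile function of $X$ and $I_a=(\frac{a-1}M,\frac aM)$. Choose independent uniform points $y_a\in I_a$, and set $v_a=\psi(y_a)$. The distribution functions of $X$ and $V$ differ by at most $1/(2M)$, and $\varphi$ is uniformly continuous. Therefore
$$\omega:=\max_a\sup_{y\in I_a}|\psi(y)-\varphi(a/M)|\to0,$$
which proves the first limit. The only atom of $X$ is at $1$ and has mass less than $1/M$. Thus $v_1,\dots,v_{M-1}$ have continuous distributions, and the products are almost surely distinct.

Let $F(\tau)$ count the ordered pairs $a\ne b$ with $v_av_b\le\tau$, and put $G(\tau)=F(\tau)-M(M-1)\tau$. Since $2\rho_{ab}=F(v_av_b)$, it suffices to prove
$$\mathbb E\sum_{a<b}G(v_av_b)^2=o(M^4). \tag{7}$$

**Bias.** Call a cell $I_a\times I_b$ *mixed* if $\psi(y)\psi(y')\le\tau$ holds at some but not all of its points. By monotonicity, each diagonal $a-b=\text{const}$ contains at most one mixed cell. There are thus fewer than $2M$ mixed cells.

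The expectation of $F(\tau)$ is $M^2\Pr(XX'\le\tau)$ minus the contribution of the cells with $a=b$. At most one of those cells is mixed, so they contribute $M\Pr(X^2\le\tau)+O(1)=MH(\tau)+O(1)$. By (6), and because only mixed cells have a random effect on $F$,
$$\mathbb EG(\tau)=O(1),\qquad |G(\tau)|=O(M)\ \text{ for every outcome}, \tag{8}$$
uniformly in $\tau$.

**Variance.** Changing $y_a$ changes $F(\tau)$ by at most $c_a$, where $c_a$ is twice the number of mixed cells in row $a$. We have $\sum_ac_a\le4M$.

Fix $\eta>0$ and let $\tau\ge\eta$. A mixed cell satisfies $|\varphi(a/M)\varphi(b/M)-\tau|\le2\omega$. For large $M$ this forces $\varphi(a/M)\ge\eta/2$, and for given $a$ it confines $\varphi(b/M)$ to an interval of length $8\omega/\eta$. Uniform continuity of $\varphi^{-1}$ gives $\max_ac_a=o(M)$. By the inequality of Efron and Stein (1981), $\operatorname{Var}F(\tau)\le\sum_ac_a^2=o(M^2)$. Hence $\mathbb EG(\tau)^2=o(M^2)$ uniformly for $\tau\in[\eta,1]$.

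To treat the random argument $v_av_b$, let $G'$ be the function obtained from $G$ by resampling $y_a$ and $y_b$. It has the distribution of $G$ and is independent of $(v_a,v_b)$. On $[\eta,1]$ it differs from $G$ by $o(M)$. Uniformly in $a<b$, therefore,
$$\mathbb E\big[G(v_av_b)^2\,\mathbf 1\{v_av_b\ge\eta\}\big]=o(M^2).$$
By (8), at most $\eta M^2+O(M)$ pairs have $v_av_b<\eta$, and each contributes $O(M^2)$. The left side of (7) is thus $O(\eta)M^4+o(M^4)$. Since $\eta$ is arbitrary, (7) follows. ∎

### 3.3 A Least Clusterable Dataset

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are $n$ points in $\mathbb R^n$ with distinct Euclidean distances such that every partition satisfies*
$$\gamma\le\left(\frac1{\sqrt3}+\varepsilon\right)\frac{n-1}{2P}.$$

**Corollary 1.** *For this dataset, $\gamma_k^*\le\left(\frac1{\sqrt3}+\varepsilon\right)\frac{k}{n-k}$ for all $2\le k\le n-1$.*

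*Proof.* The corollary follows from $2P\ge n(n-k)/k$.

For the theorem, put $h=2/N$. We assign to the pairs values $g_e$ that, when sorted, form an arithmetic progression with difference $h$. Ranking the pairs by $g$ then gives $w_e=g_e-\bar g$, where $\bar g$ is the mean of the values. We will arrange that no cut of $g$ is much above zero, while $-n\bar g$ is at most about $1/\sqrt3$.

Let $M=\lfloor n/2\rfloor$, and take $v_a$ and $\rho_{ab}$ from Lemma 3. The objects are $M$ pairs of *twins* $a^+,a^-$, together with one further object $z$ if $n$ is odd. Put $\kappa=0$ if $n$ is even and $\kappa=M$ if $n$ is odd.

**Step 1: Provisional values.** For $a<b$, define
$$g^0(a^+,b^\pm)=\pm h\left(\kappa+2\rho_{ab}-\tfrac12\right),\qquad g^0(a^-,b^\pm)=\mp h\left(\kappa+2\rho_{ab}-\tfrac32\right).$$
If $n$ is odd, let $g^0(z,a^\pm)=\pm h(a-\frac12)$. The $N-M$ non-twin pairs have now received the values
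$$\pm h\left(i-\tfrac12\right),\qquad 1\le i\le (N-M)/2, \tag{9}$$
once each. On the twin pairs, set $g^0(a^+,a^-)=-v_a^2$. We claim that, uniformly in $S$,
$$\operatorname{cut}_{g^0}(S)\le o(1)\,b(S). \tag{10}$$

Let $L=hM(M-1)=1-O(1/n)$. For signs $\theta,\theta'$, define
$$K(a^\theta,b^{\theta'})=\theta\theta'(Lv_av_b+h\kappa)\quad\text{for all }a,b,$$
$$R(a^\theta,b^{\theta'})=\theta\theta'(2h\rho_{ab}-Lv_av_b)\quad\text{for }a\ne b,$$
and let all other entries of these matrices be zero. Both have zero row sums. The matrix $K$ is positive semidefinite, and $R$ has Frobenius norm $o(1)$ by Lemma 3. By (3), $\operatorname{cut}_{K+R}(S)\le o(1)\,b(S)$.

It remains to bound the cuts of $g^0-K-R$. We may assume $|S|\le n/2$, so that $|S|\le2b(S)$. This difference is $O(1/n)$ on twin pairs and $O(1/n^2)$ on the other pairs avoiding $z$. Together these pairs contribute $O(|S|/n)$.

On the pairs containing $z$, the values are $O(1/n)$ and sum to zero. Their contribution is therefore $\pm\sum_{i\in S\setminus\{z\}}g^0(z,i)=O(|S|/n)$, whether or not $z\in S$. This proves (10).

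**Step 2: Choosing donors.** The twin values do not fit the progression (9), which can be extended only at its ends. Almost every twin pair will therefore take the value of a *donor* pair, and the donor will move to one of the ends.

Fix $0<\delta<1/10$ and let $D=\lfloor\sqrt M\rfloor$. By Lemma 3, every subinterval of $[0,1]$ of length $\delta$ contains $\Omega_\delta(M)$ of the $v_a$. For large $n$ we can thus choose $2D$ distinct indices $p_1,\dots,p_D,q_1,\dots,q_D$ with
$$|v_{p_l}-v_{lD}^2|\le\delta,\qquad 1-3\delta\le v_{q_j}\le1-2\delta .$$
For $a=(l-1)D+j$ with $1\le l,j\le D$, the donor is $e_a=\{p_l^+,q_j^-\}$. The donors form a complete bipartite graph with $D$ objects on each side.

Uniformly in $a$, we have $g^0(e_a)=-v_{p_l}v_{q_j}+o(1)$ and $v_a=v_{lD}+o(1)$. Hence, for large $n$,
$$|g^0(e_a)+v_a^2|\le5\delta,\qquad -1+\delta\le g^0(e_a)\le0. \tag{11}$$

**Step 3: Choosing the ends.** We claim that there are signs $\xi_1,\dots,\xi_{D^2}\in\{-1,1\}$ with
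$$\sum_{a:\ |e_a\cap S|=1}\left(\xi_a-g^0(e_a)+\tfrac\delta2\right)\le0\quad\text{for every }S, \tag{12}$$
$$\sum_{a\le D^2}\xi_a\ge-\sum_{a\le M}v_a^2-7\delta M. \tag{13}$$

Choose them independently with $\mathbb E\xi_a=g^0(e_a)-\delta$, which is possible by (11). By (11) and Chebyshev's inequality, (13) holds with probability $1-o(1)$.

For (12), only the $2D$ objects of the donor graph matter. Passing to the complement if necessary, suppose that $S$ contains $x$ objects of one side and $y$ of the other, where $1\le i=x+y\le D$. Then $S$ separates $c=Di-2xy\ge Di/2$ donors. The sum in (12) has mean $-\delta c/2$, so by the inequality of Hoeffding (1963) it is positive with probability at most $e^{-\delta^2c/8}$. The total failure probability is at most
$$\sum_{i\ge1}(2D)^ie^{-\delta^2Di/16}=o(1).$$
This proves the claim.

**Step 4: Final values.** Obtain $g$ from $g^0$ by the following changes.

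1. For $a\le D^2$, give the twin pair $\{a^+,a^-\}$ the value $g^0(e_a)$.
2. Give each donor $e_a$ the next unused term of the progression, at the upper end if $\xi_a=1$ and at the lower end if $\xi_a=-1$.
3. Give the remaining $M-D^2\le2D$ twin pairs the next unused terms at the lower end.

The values now form an arithmetic progression of length $N$. Each of the $M$ new terms is within $M/N\le1/(n-1)$ of $1$ or $-1$, according to its end.

On a donor, $g(e_a)\le\xi_a+\delta/2$ for large $n$. By (12), the changes on donors increase no cut. On every twin pair, $g-g^0\le5\delta$. This follows from (11) for the pairs in item 1, and from $v_a\le1$ for those in item 3. A set $S$ separates at most $\min(|S|,n-|S|)\le2b(S)$ twin pairs. With (10), this gives
$$\operatorname{cut}_g(S)\le(10\delta+o(1))\,b(S).$$

The values (9) sum to zero, so $N\bar g$ is the sum of the new terms. By (13) and Lemma 3, this sum is at least $-M(1/\sqrt3+7\delta+o(1))$. Since $nM/N\to1$,
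$$\operatorname{cut}_w(S)=\operatorname{cut}_g(S)-n\bar g\,b(S)\le\left(\frac1{\sqrt3}+17\delta+o(1)\right)b(S).$$
Taking $\delta<\varepsilon/18$ and applying (2) proves the bound on $\gamma$.

**Step 5: Euclidean realization.** Every ranking of pairs can be realized by Euclidean distances (see Bilu and Linial, 2005). Explicitly, let $W=(w_{ij})$ with zero diagonal. The matrix $I-W/n$ is diagonally dominant, so it is the Gram matrix of unit vectors $x_1,\dots,x_n\in\mathbb R^n$. These satisfy $\|x_i-x_j\|^2=2+2w_{ij}/n$, which gives the required ranking. ∎

*Proof of Theorem 1.* Recall that $\mathrm{AUCC}-1/2=\gamma/2$. The bound $k/(20n)$ is Theorem 2(a). The bound $Ck/n$ follows from Corollary 1 when $n$ is large and $k\le n/2$. In the remaining cases $k/n$ is bounded away from zero, and $\gamma\le1$ suffices. The asymptotic formula follows from Theorem 2(b) and Corollary 1, since $\sigma\to1/\sqrt3$ for tie-free data. ∎

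### 3.4 Uniqueness of the Example

Both the product form of the construction and the distribution of its factors are forced.

**Theorem 4.** *Consider a sequence of tie-free datasets and integers $k\ge2$ with $k/n\to0$ and $\gamma_k^*\le(1/\sqrt3+o(1))k/n$. Then there are $u_1,\dots,u_n\in[-2,2]$ such that*
$$\frac1N\sum_{i<j}(w_{ij}-u_iu_j)^2\to0 .$$
*The empirical distribution of the $u_i$ converges weakly to that of $\pm e^{-Z^2/2}$, where the sign is uniform and independent of $Z$.*

*Proof.* Fix a small $\beta=1/q$, and apply Lemma 2 far enough along the sequence. The matrix $B=(d_{ab})+\beta I$ is positive semidefinite. By Lemma 2(iii), by (5), and since $t\ge q$,
$$\operatorname{tr}B\le\left(\tfrac1{\sqrt3}+O(\beta)\right)t,\qquad\|B\|_F^2\ge\left(\tfrac13-O(\beta)\right)t^2 .$$
The largest eigenvalue of $B$ is at least $\|B\|_F^2/\operatorname{tr}B\ge(1/\sqrt3-O(\beta))t$. Hence $B=yy^{\mathsf T}+B'$, where $B'$ is positive semidefinite and $\|B'\|_F\le\operatorname{tr}B'=O(\beta)t$. Also $y_a^2\le B_{aa}\le2$.

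Set $u_i=y_a$ on $V_a$ and $u_i=0$ elsewhere. By Lemma 2(i), the mean of $(w_{ij}-u_iu_j)^2$ is $O(\beta)$. Letting $\beta$ tend to zero sufficiently slowly proves the first assertion.

All quantities are bounded, so for each integer $p\ge1$,
$$\left(\frac1n\sum_iu_i^p\right)^2=\frac1N\sum_ew_e^p+o(1).$$
The right side tends to $0$ for odd $p$ and to $1/(p+1)$ for even $p$. The moments of the $u_i$ therefore converge to those of $\pm V$, which proves the second assertion. ∎

### 3.5 Tied Dissimilarities

Theorem 2(b) allows ties. Suppose that the classes of equal dissimilarities contain fractions $\pi_1,\pi_2,\dots$ of the pairs. The usual formula for the variance of midranks gives $\sigma^2=(1-\sum_j\pi_j^3)/3$. For $2\le k=o(n)$, some $k$-partition therefore has
$$\mathrm{AUCC}\ge\frac12+\left(\sqrt{\frac{1-\sum_j\pi_j^3}{12}}-o(1)\right)\frac kn .$$

The correction for ties is needed. Split $n=2M$ objects into two halves, encoded by $\chi_i=\pm1$, with dissimilarity $2$ inside each half and $1$ between the halves. Then $w_{ij}=\frac12\chi_i\chi_j+\frac1{2(n-1)}$ and $\sigma\to1/2$. By (2) and (3), $\gamma_k^*\le k/(2(n-k))$, so Theorem 2(b) is asymptotically sharp here as well. We do not claim sharpness for every pattern of ties.

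## 4 Conclusions

The expected value property of AUCC guarantees a $k$-partition that scores at least $1/2$. For tie-free data and $k=o(n)$, we showed that this guarantee can be raised by $(1+o(1))k/(\sqrt{12}\,n)$ and by no more, and we identified the extremal datasets. Thus the baseline for a random partition does not depend on $k$, whereas the score that optimization is certain to reach grows linearly with $k$.

Some questions remain open. When $k$ is proportional to $n$, we determine $A(n,k)-1/2$ only up to a constant factor. The regularity lemma gives no useful rate of convergence in Theorem 2(b), so Theorem 2(a) is the bound to use at practical sample sizes. Finally, our guarantee allows clusters of unequal sizes, and the sharp constant for clusters of exactly equal size may be different.
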